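# Robust Rent Division without Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Roommates who are unsure of their valuations may want the rent division that is most likely to be envy-free, or the one with the least expected envy. Peters, Procaccia, and Zhu approach both objectives by drawing samples and solving an NP-hard problem on them. They ask whether explicitly given distributions admit direct algorithms. We answer this question for independent log-concave valuations, which include interval reports and all of their noise models. We give a deterministic algorithm that runs in time polynomial in the input size, $b$, and $1/\alpha$. For either objective, it comes within $2^{-b}$ of every allocation that is envy-free with probability at least $\alpha$. In particular, the probability of envy-freeness has an additive fully polynomial-time approximation scheme. The parameter $\alpha$ cannot be removed. Even for uniform or Gaussian noise on $n$ agents, it is NP-hard to approximate the best probability within a factor $2^{cn}$ for some $c>0$, or the least expected envy within a factor $n^{1-\varepsilon}$. A factor $n$ for expected envy is achievable. Finally, when the noise is unknown, the lexislack rule tolerates a $1/n$ fraction of any perturbation that other envy-free prices tolerate, and no rule guarantees more.

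## 1 Introduction

In rent division, $n$ roommates must assign $n$ rooms among themselves and split the rent. An outcome is *envy-free* if, at the chosen prices, everybody has a favorite room. Such an outcome always exists [Svensson, 1983]. For known valuations it takes one matching computation and one linear program to find, which is the basis of the widely used Spliddit application [Gal et al., 2017].

People rarely know their valuations exactly before moving in. Peters et al. [2022] therefore model valuations by a probability distribution, and propose to maximize the probability of envy-freeness or to minimize the expected envy. They solve these problems approximately, by optimizing over a sample with an integer program, and they prove that the problems on the sample are NP-hard. In their application, however, the distribution is known: it is the reported profile plus uniform or Gaussian noise. Their paper ends by asking whether such distributions can be handled directly.

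Table 1 shows the main obstacle. The rent is \$1200. Ben and Chloe are free of envy exactly when they pay the same amount and Ana pays at least as much, so for every assignment the best prices are equal. Any rule that is envy-free for the expected valuations gives Ana room 1, and then she is content with probability at most $0.55^2\approx 30\%$. With room 2 she is content with probability $(1-0.55^2)/2\approx 35\%$.

| | Room 1 | Room 2 | Room 3 |
|---|---|---|---|
| Ana | 410 | [300, 500] | [300, 500] |
| Ben | 400 | 400 | 400 |
| Chloe | 400 | 400 | 400 |

Table 1: Ana's values for rooms 2 and 3 are independent and uniform on the intervals shown.

So the assignment cannot be read off from the expected valuations. There are $n!$ candidates, and the quality of each depends on prices that have yet to be chosen.

Our main result is that, for independent log-concave valuations, the assignment and the prices can nevertheless be optimized together (Theorems 3.1 and 4.1). For either objective, a deterministic algorithm matches, up to an error $2^{-b}$, every allocation that is envy-free with probability at least $\alpha$. Its running time is polynomial in the input size, $b$, and $1/\alpha$. Thus the most robust allocation can be found in polynomial time, to exponential accuracy, whenever it has an inverse-polynomial chance of being envy-free.

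The main step is to build a short list of valuation profiles out of quantiles. Each allocation that is envy-free with probability at least $\alpha$ is envy-free, with no accidental ties, under some profile on the list. Its assignment can then be recovered by ordinary bipartite matching. What remains for each profile is a convex program in the prices.

We also show that the role of $\alpha$ is inherent, already in the Uniform and Normal models of Peters et al. The best probability is NP-hard to approximate within $2^{cn}$. Under the Exponential Time Hypothesis, the running time must grow as a power of $1/\alpha$ (Theorem 3.9). Expected envy can be approximated within a factor $n$, and a factor $n^{1-\varepsilon}$ is NP-hard (Theorems 4.2 and 4.3).

Last, we consider a designer who knows nothing about the noise. Peters et al. observed experimentally that their lexislack rule, which ignores the distribution, does about as well as rules tuned to it. We prove a guarantee for lexislack that holds for all perturbations at once and is the best possible for any rule (Theorem 5.1).

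**Related Work**

Both objectives and the lexislack rule are due to Peters et al. [2022]. Their hardness results concern exact optimization over an adversarial list of profiles, and so do not apply to their noise models. We know of no earlier polynomial-time approximation guarantee for either objective when $n$ is part of the input.

The closest algorithmic result is by Aziz et al. [2024], for house allocation without money when agents break ties in their rankings at random. For each fixed $\alpha$, they either find the allocation most likely to be envy-free or certify that its probability is below $\alpha$. Our guarantee takes the same form. Their method enumerates patterns of ties, so the exponent of its running time depends on $\alpha$. Igarashi and Oh [2026] compare ex-ante and ex-post envy-freeness for indivisible goods with random, in particular log-concave, utilities. Dang et al. [2026] study fair division from inaccurate reports.

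That a probability of linear inequalities is log-concave in their right-hand sides is a classical fact of stochastic programming [Prékopa, 1973]. Our price computation is an application of it. Our search for the assignment uses the hitting sets of Linial et al. [1997]. The convex function in Theorem 4.2 is familiar from matching with random utilities [Galichon and Salanié, 2022]. The cycle property used in Theorem 5.1 is known for max-balanced flows [Rothblum et al., 1992].

## 2 Preliminaries: Rent Division under Noise

There is a set $N=[n]$ of agents and a set $R=[n]$ of rooms, with $n\ge2$. A *profile* $v\in\mathbb R^{N\times R}$ lists each agent's value for each room. An *allocation* $(\sigma,p)$ consists of a bijection $\sigma:N\to R$ and prices $p\in\mathbb R^R$ that sum to 1. The assignment $\sigma$ is *optimal* for $v$ if it maximizes the welfare $\sum_i v_{i\sigma(i)}$. Write

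$$\Delta_{ir}(\sigma,p)=(v_{i\sigma(i)}-p_{\sigma(i)})-(v_{ir}-p_r),\qquad \mathsf{slack}_v(\sigma,p)=\min_{i}\min_{r\ne\sigma(i)}\Delta_{ir}(\sigma,p),$$

and $\mathsf{envy}_v=\max\{0,-\mathsf{slack}_v\}$. The allocation is *envy-free* under $v$ if its slack is non-negative. These quantities depend only on price differences, so we may shift all prices by a constant whenever convenient. We use the following standard facts [see Peters et al., 2022, Section 2].

**Theorem 2.1.** *(a) An envy-free allocation for a rational profile can be computed in polynomial time. (b) The assignment of an envy-free allocation is optimal. (c) If $(\sigma,p)$ is envy-free and $\sigma'$ is optimal, then every agent has the same utility in $(\sigma',p)$ as in $(\sigma,p)$.*

For a distribution $\mathcal D$ over profiles, the two objectives are

$$\mathsf{EFrate}_{\mathcal D}(\sigma,p)=\Pr_{v\sim\mathcal D}[\mathsf{slack}_v(\sigma,p)\ge0],\qquad \mathsf{envy}_{\mathcal D}(\sigma,p)=\mathbb E_{v\sim\mathcal D}[\mathsf{envy}_v(\sigma,p)].$$

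We write $\mathrm{OPT}$ for the supremum of $\mathsf{EFrate}_{\mathcal D}$.

Fix a finite list of log-concave densities on $\mathbb R$, called *shapes*. We require that in time $\mathrm{poly}(b)$ each shape can be approximated, within $2^{-b}$ in $L^1$, by a compactly supported piecewise polynomial with rational data. Uniform densities qualify. So do the Gaussian, exponential, and Laplace densities, by truncation and Taylor expansion. A distribution is *explicit* if

$$v_{ir}=\mu_{ir}+s_{ir}\xi_{ir},$$

where $\mu_{ir}$ and $s_{ir}\ge0$ are given rationals and the $\xi_{ir}$ are independent with given shapes. Entries with $s_{ir}=0$ are *constant*.

We write $\ell$ for the length of the input. Log-concave densities are bounded and have finite moments. Hence we can compute an integer $1\le\Lambda\le2^{\mathrm{poly}(\ell)}$ such that every non-constant entry has density at most $\Lambda$ and

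$$\mathbb E\Big[\big(\textstyle\sum_{i,r}|v_{ir}|\big)^2\Big]\le\Lambda^2. \tag{1}$$

All three noise models of Peters et al. are explicit. Our lower bounds use their *Uniform* and *Normal* models, in which $v_{ir}=w_{ir}(1+\theta\xi_{ir})$ and the $\xi_{ir}$ are all uniform on $[-1,1]$ or all standard normal. The reports $w_{ir}\ge0$ and the noise level $\theta$ form the input. We do not require the agents' reports to have equal sums.

## 3 Maximizing Probability of Envy-Freeness

This section proves our main result.

**Theorem 3.1.** *There is a deterministic algorithm that, given an explicit distribution $\mathcal D$, a number $\alpha\in(0,1)$, and an integer $b\ge1$, runs in time $\mathrm{poly}(\ell,b,1/\alpha)$ and returns an allocation $(\sigma,p)$ such that*

$$\mathsf{EFrate}_{\mathcal D}(\sigma,p)\ge\mathsf{EFrate}_{\mathcal D}(\sigma^*,p^*)-2^{-b}$$

*for every allocation $(\sigma^*,p^*)$ with $\mathsf{EFrate}_{\mathcal D}(\sigma^*,p^*)\ge\alpha$.*

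Two guarantees follow that need no assumption on $\mathrm{OPT}$. Let $\varepsilon\in(0,1)$, and take $\alpha=\varepsilon/2$ and $2^{-b}\le\varepsilon$. The output is envy-free with probability at least $\mathrm{OPT}-\varepsilon$. Its probability of causing envy is at most $(1+\varepsilon)(1-\mathrm{OPT})+2^{-b}$. Both claims follow from the theorem if $\mathrm{OPT}>\alpha$, and hold for every allocation otherwise.

### 3.1 Finding the Room Assignment

Call a profile $x$ a *witness* for $(\sigma,p)$ if it agrees with $v$ on the constant entries and

$$x_{i\sigma(i)}-p_{\sigma(i)}\ge x_{ir}-p_r\qquad\text{for all }i\in N,\ r\ne\sigma(i), \tag{2}$$

with strict inequality unless $v_{i\sigma(i)}$ and $v_{ir}$ are both constant. A witness lets us recover the assignment without knowing the prices.

**Lemma 3.2.** *Let $x$ be a witness for $(\sigma,p)$, and let $\sigma'$ be optimal for $x$. Then $(\sigma',p)$ and $(\sigma,p)$ have the same value of $\mathsf{EFrate}_{\mathcal D}$ and of $\mathsf{envy}_{\mathcal D}$.*

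*Proof.* By Theorem 2.1(c), each agent $i$ is indifferent under $x$ between $\sigma(i)$ and $\sigma'(i)$. So either these rooms coincide, or her values for both are constant. In both cases the two allocations give her the same utility under every realization of $v$. As the prices are also the same, so is the envy. $\square$

A profile drawn from $\mathcal D$ is a witness for $(\sigma,p)$ with probability $\mathsf{EFrate}_{\mathcal D}(\sigma,p)$, because ties involving a non-constant entry have probability zero. We will construct one short list that contains witnesses for all sufficiently robust allocations.

**Theorem 3.3.** *In deterministic time $\mathrm{poly}(\ell,1/\alpha)$ one can compute a nonempty set $W$ of rational profiles that contains a witness for every allocation with $\mathsf{EFrate}_{\mathcal D}\ge\alpha$. Moreover, $\Pr[v_{ir}\le x_{ir}]\ge\alpha/32$ and $\Pr[v_{ir}\ge x_{ir}]\ge\alpha/32$ for all $x\in W$, $i\in N$, and $r\in R$.*

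Being a witness is a separate condition on each agent's row. This allows us to use the following result.

**Theorem 3.4** (Linial et al., 1997). *Given $m$, $n$, and $\delta\in(0,1)$, one can deterministically construct in time $\mathrm{poly}(mn/\delta)$ a subset of $[m]^n$ that meets every product set $S_1\times\dots\times S_n\subseteq[m]^n$ of size at least $\delta m^n$.*

To apply it, we must reduce each agent's row to polynomially many possibilities. We cannot afford to lose a constant factor in probability for each agent. We therefore replace her distribution by a small *proxy* distribution under which a success probability $q$ becomes at least a fixed power of $q$.

Let $J=\lceil\log_2(8/\alpha)\rceil$. For each *level* $j\in[J]$ and each non-constant entry, compute a *low* value $x^-_{irj}$ and a *high* value $x^+_{irj}$ such that

$$\Pr[v_{ir}\le x^-_{irj}]\in[2^{-j-1},2^{-j}],\qquad \Pr[v_{ir}\ge x^+_{irj}]\in[2^{-j-1},2^{-j}].$$

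Bisection finds such values in polynomial time: the distribution function is $\Lambda$-Lipschitz, it can be evaluated to any accuracy, and (1) bounds the search range. For a constant entry, both values equal the constant. In all cases, each of the two values $y$ at level $j$ satisfies

$$\Pr[v_{ir}\le y]\ge2^{-j-1}\quad\text{and}\quad\Pr[v_{ir}\ge y]\ge2^{-j-1}. \tag{3}$$

A proxy row for agent $i$ is drawn as follows.

1. Choose level $j$ with probability $4^{-j}$ for $2\le j\le J$, and level 1 with the remaining probability.
2. Choose a set $H\subseteq R$ that contains each room with probability $2^{-2j-1}$, pairwise independently.
3. Give each room in $H$ its high value at level $j$, and each other room its low value at level $j$.

For step 2, identify the rooms with distinct elements of the field of order $2^k$, where $k=\max\{2J+1,\lceil\log_2n\rceil\}$. Choose field elements $\lambda,\lambda'$ independently and uniformly, and put $r$ in $H$ if the first $2j+1$ bits of $\lambda r+\lambda'$ vanish. The row is then a function of a uniform seed from a set of size $m=4^{J+k}=\mathrm{poly}(n/\alpha)$.

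**Lemma 3.5.** *Fix an allocation $(\sigma,p)$ and an agent $i$. Call a row for $i$* good *if it satisfies her part of the witness condition. If her true row is good with probability $q\ge\alpha$, then her proxy row is good with probability at least $q^{160}$.*

*Proof.* Drop the index $i$ and write $r=\sigma(i)$. Call a room $s\ne r$ a *rival* unless $v_r$ and $v_s$ are both constant. Since $q>0$, condition (2) holds for the rooms that are not rivals. So a proxy row $x$ is good exactly when $x_s-p_s<x_r-p_r$ for all rivals $s$.

*Case 1: $q>15/16$.* Put $f=1-q$. Suppose that some proxy row $x$ at level $j$ is not good, so that $x_s-p_s\ge x_r-p_r$ for a rival $s$. The true row also fails whenever $v_r\le x_r$ and $v_s\ge x_s$. By (3) and independence, $f\ge4^{-j-1}$. This rules out $j=1$, and the levels $j\ge2$ with $4^{-j}\le4f$ have total probability at most $16f/3$. Using $1-y\ge e^{-3y/2}$ for $0\le y\le1/3$, the proxy row is good with probability at least

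$$1-16f/3\ge e^{-8f}\ge q^8.$$

*Case 2: $q\le15/16$.* Choose $j$ with $q/8<2^{-j}\le q/4$. Then $2\le j\le J$. Put $t=x^+_{rj}-p_r$, and for each rival $s$ put $\pi_s=\Pr[v_s-p_s<t]$. With probability at least $q-2^{-j}\ge3q/4$, the true row is good and $v_r\le x^+_{rj}$. In that event every rival has utility below $t$. By independence,

$$\prod_{s\text{ rival}}\pi_s\ge3q/4>2^{-j}. \tag{4}$$

It follows that $x^-_{sj}-p_s<t$ for every rival $s$, since otherwise $\pi_s\le\Pr[v_s<x^-_{sj}]\le2^{-j}$.

Call a rival *dangerous* if $x^+_{sj}-p_s\ge t$. A dangerous rival has $\pi_s\le1-2^{-j-1}\le\exp(-2^{-j-1})$. By (4), there are at most $2^{j+1}j\ln2\le4^j$ of them.

A proxy row at level $j$ is therefore good if $H$ contains $r$ and no dangerous rival. Write $h=2^{-2j-1}$. By pairwise independence, this event has conditional probability at least $h-4^jh^2=h/2$. Overall the proxy row is good with probability at least

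$$4^{-j}h/2=2^{-4j-2}>2^{-14}q^4\ge q^{158},$$

where the last step uses $q^{11}\le(15/16)^{11}<1/2$. $\square$

*Proof of Theorem 3.3.* Apply Theorem 3.4 with $\delta=\alpha^{160}$. Turn each resulting $n$-tuple of seeds into a profile of proxy rows, and let $W$ be the set of these profiles.

Consider an allocation with $\mathsf{EFrate}_{\mathcal D}\ge\alpha$. Let $q_i$ be the probability that agent $i$'s true row is good, and let $S_i$ be the set of seeds that give her a good proxy row. By independence $\prod_iq_i\ge\alpha$, and in particular each $q_i\ge\alpha$. Lemma 3.5 gives

$$\prod_i\frac{|S_i|}{m}\ge\prod_iq_i^{160}\ge\delta.$$

Hence $W$ contains a witness. The last assertion follows from (3), as $2^{-J-1}\ge\alpha/32$. $\square$

We have not tried to reduce the exponent. In two situations a much shorter list will do. If randomness is allowed, $\lceil\ln(1/\delta)/\alpha\rceil$ draws from $\mathcal D$ contain a witness for a given allocation with $\mathsf{EFrate}_{\mathcal D}\ge\alpha$, except with probability $\delta$. If the shapes are symmetric about zero and $\alpha>1/2$, then $\mu$ itself is a witness, because each non-constant difference $v_{ir}-v_{is}$ is atomless and symmetric about $\mu_{ir}-\mu_{is}$.

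### 3.2 Finding the Prices

Fix an assignment $\sigma$. For a pair $e=(i,r)$ with $r\ne\sigma(i)$, write

$$X_e=v_{ir}-v_{i\sigma(i)},\qquad a_e(p)=p_r-p_{\sigma(i)}.$$

Envy-freeness says that $X_e\le a_e(p)$ for all pairs $e$. We first check that both objectives can be evaluated.

**Lemma 3.6.** *For any set $E$ of pairs and rational vectors $z$ and $p$, the numbers $\Pr[X_e\le z_e\ \forall e\in E]$ and $\mathsf{envy}_{\mathcal D}(\sigma,p)$ can be computed within $2^{-b}$ in time polynomial in $b$ and the size of the data.*

*Proof.* Let $F_{ir}$ be the distribution function of $v_{ir}$. By independence,

$$\Phi(t):=\Pr[X_e\le z_e+t\ \ \forall e\in E]=\prod_{i\in N}\int\prod_{r:(i,r)\in E}F_{ir}(y+z_{ir}+t)\,dF_{i\sigma(i)}(y).$$

Replace each density by a piecewise polynomial within $\delta$ in $L^1$. The product measure changes by at most $(1+\delta)^{n^2}-1$ in total variation norm, and this bounds the change in $\Phi(t)$ for every $t$.

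After the replacement, each $F_{ir}$ is a right-continuous piecewise polynomial. The formula takes a product of at most $n$ such functions, then one convolution or shift, then another product of $n$ functions. Each of these three stages keeps the number of pieces, the degrees, and the bit lengths polynomial. So we obtain a piecewise polynomial approximation to $\Phi$ in time polynomial in the data and $\log(1/\delta)$.

The first number is $\Phi(0)$. The second is $\int_0^\infty(1-\Phi(t))\,dt$, when $E$ contains all pairs and $z=a(p)$. By (1) and Markov's inequality, the part of this integral beyond $T$ is at most $(\Lambda+\|z\|_\infty)^2/T$. It suffices to take $T$ exponentially large and then $\delta$ exponentially small. $\square$

We use the ellipsoid method in the following form.

**Theorem 3.7** (Grötschel et al., 1988, Section 4.3). *Let $K$ be a convex body, given with a rational ball inside it and a rational ball containing it. Suppose that an oracle, on input $(y,\delta)$, correctly asserts either that $y$ is within $\delta$ of $K$ or that $y$ is within $\delta$ of its complement. Then, given rational $c$ and $\delta>0$, one can find a point $y$ within $\delta$ of $K$ with $c\cdot y\ge\max_{x\in K}c\cdot x-\delta$, in oracle time polynomial in the bit length of the data.*

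**Lemma 3.8.** *Given $\sigma$, the following can be computed in time polynomial in $b$, the size of the data, and, in (a), the integer $g$.*

*(a) Prices that maximize $\mathsf{EFrate}_{\mathcal D}(\sigma,\cdot)$ up to $2^{-b}$, provided that we are given prices $p^0$ with $\mathsf{EFrate}_{\mathcal D}(\sigma,p^0)\ge2^{-g}$.*

*(b) Prices that minimize $\mathsf{envy}_{\mathcal D}(\sigma,\cdot)$ up to $2^{-b}$.*

*Proof.* (a) Let $E$ be the set of pairs for which $X_e$ is not constant, and let $d=|E|$. If $d=0$, then $p^0$ is envy-free with probability 1. Otherwise define $F(z)=\Pr[X_e\le z_e\ \forall e\in E]$. This function is log-concave by the theorem of Prékopa [1973] that marginals of log-concave functions are log-concave. It is $\Lambda$-Lipschitz in the $\ell_1$-norm, since each $X_e$ with $e\in E$ has density at most $\Lambda$.

Let $Z$ be the set of $z\in\mathbb R^E$ for which some prices $p$ satisfy

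$$z_e\le a_e(p)\ \ (e\in E),\qquad X_e\le a_e(p)\ \ (e\notin E).$$

The set $Z$ is a polyhedron and is closed under decreasing coordinates. A linear program tests whether $z\in Z$, and if so returns prices with $\mathsf{EFrate}_{\mathcal D}(\sigma,p)\ge F(z)$. The optimum that we seek is $F^*=\sup_ZF$.

Put $\gamma=2^{-g}$, $\eta=2^{-b-g-4}$, $T=\Lambda/\eta$, and $t_0=-g-3$. By (1), $\Pr[\max_e|X_e|>T]\le\eta$. Hence a point $z$ with $F(z)\ge\gamma$ has all coordinates at least $-T$, and capping its coordinates at $T$ lowers $F$ by at most $\eta$. So the largest $t$ in the compact convex set

$$K=\{(z,t):z\in Z\cap[-T-1,T]^E,\ \ t_0\le t\le\ln F(z)\}$$

is at least $\ln(F^*-\eta)$.

To find a ball inside $K$, let $z^0$ be $a(p^0)$ capped at $T$, and let $\rho=\gamma/(10d\Lambda)$. Every $z$ with $z^0-2\rho\mathbf 1\le z\le z^0$ lies in $Z\cap[-T-1,T]^E$ and has $F(z)\ge\gamma-\eta-\gamma/5\ge\gamma/2$. So $K$ contains the ball of radius $\rho$ around $(z^0-\rho\mathbf 1,t_0+1)$.

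The oracle works as follows. A point $(z,t)$ that violates a linear constraint, or has $t\le t_0+\delta/2$, is within $\delta$ of the complement. For any other point, we evaluate $F(z)$ and $e^t$ to an accuracy of order $\delta e^{t_0}$ using Lemma 3.6. This certifies either that $(z,t-\delta/2)\in K$ or that $(z,t+\delta/2)\notin K$.

Now maximize $t$ by Theorem 3.7 with $\delta=\eta/(4d\Lambda)$. The output $(z,t)$ is within $\delta$ of some $(z',t')\in K$, and $t'\ge\ln(F^*-\eta)-2\delta$. Then $z-\delta\mathbf 1\le z'$ lies in $Z$, and

$$F(z-\delta\mathbf 1)\ge F(z')-2\delta d\Lambda\ge e^{-2\delta}(F^*-\eta)-\eta/2\ge F^*-2\eta.$$

The linear program turns this point into the required prices.

(b) Normalize $p_n=0$. Expected envy is convex and Lipschitz in $p$. By (1), it is at most $\Lambda$ at $p=0$, at most $5\Lambda$ when $\|p\|_\infty\le2\Lambda$, and greater than $\Lambda$ when $\|p\|_\infty>2\Lambda$. Apply Theorem 3.7 to minimize $t$ over

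$$\{(p,t):\|p\|_\infty\le2\Lambda,\ \ \mathsf{envy}_{\mathcal D}(\sigma,p)\le t\le6\Lambda\}.$$

This body contains the ball of radius $\Lambda/2$ around $(0,11\Lambda/2)$, and Lemma 3.6 supplies its oracle. $\square$

*Proof of Theorem 3.1.* Compute the set $W$ of Theorem 3.3. For each $x\in W$, compute an allocation $(\sigma_x,p_x)$ that is envy-free under $x$. It remains envy-free if each agent's value for her own room is at least its value in $x$, and all other values are at most those in $x$. Hence

$$\mathsf{EFrate}_{\mathcal D}(\sigma_x,p_x)\ge(\alpha/32)^{n^2}.$$

So Lemma 3.8(a) applies with $g=O(n^2\log(32/\alpha))$. Use it to optimize the prices for each $\sigma_x$ within $2^{-b-2}$. Evaluate the results within $2^{-b-2}$ and return the best.

If $\mathsf{EFrate}_{\mathcal D}(\sigma^*,p^*)\ge\alpha$, then some $x\in W$ is a witness for $(\sigma^*,p^*)$. By Lemma 3.2, the allocation $(\sigma_x,p^*)$ is equally good. The output therefore loses at most $3\cdot2^{-b-2}$. $\square$

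### 3.3 Computational Complexity

Can the dependence on $\alpha$ be avoided? A reduction from MAX CUT, given in Appendix A.2, shows that it cannot.

**Theorem 3.9.** *There is a constant $c>0$ such that the following hold in both the Uniform and the Normal model.*

*(a) It is NP-hard to find an allocation with $\mathsf{EFrate}_{\mathcal D}\ge2^{-cn}\,\mathrm{OPT}$.*

*(b) Under the Exponential Time Hypothesis, no algorithm achieves the guarantee of Theorem 3.1 in time $\mathrm{poly}(\ell,b)\cdot\alpha^{-c}$.*

Log-concavity cannot be dropped either. Appendix A.3 shows this by adapting the feedback arc set reduction of Peters et al. [2022, Theorem 4.6].

**Proposition 3.10.** *For independent valuations that take at most two values each, achieving the guarantee of Theorem 3.1 is NP-hard, even with $\alpha=1/4$ and $b=O(\log n)$.*

## 4 Minimizing Expected Envy

We now turn to the second objective, which also takes the size of the envy into account.

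### 4.1 Algorithms

The list $W$ does not depend on the objective, so it can be used again.

**Theorem 4.1.** *There is a deterministic algorithm that, given an explicit distribution $\mathcal D$ and numbers $\alpha$ and $b$, runs in time $\mathrm{poly}(\ell,b,1/\alpha)$ and returns $(\sigma,p)$ such that*

$$\mathsf{envy}_{\mathcal D}(\sigma,p)\le\mathsf{envy}_{\mathcal D}(\sigma^*,p^*)+2^{-b}$$

*for every allocation $(\sigma^*,p^*)$ with $\mathsf{EFrate}_{\mathcal D}(\sigma^*,p^*)\ge\alpha$.*

*Proof.* Repeat the proof of Theorem 3.1 with part (b) of Lemma 3.8 in place of part (a). Lemma 3.2 covers both objectives. $\square$

The allocation with the least expected envy may be envy-free only rarely. The next guarantee covers that case too.

**Theorem 4.2.** *For an explicit distribution, an allocation with expected envy at most $n\cdot\min\mathsf{envy}_{\mathcal D}+2^{-b}$ can be found in time $\mathrm{poly}(\ell,b)$. For a distribution given as an arbitrary list of profiles, the factor $n$ can be achieved in polynomial time with no additive error.*

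*Proof.* Let $T(\sigma,p)$ be the sum of the agents' individual expected envies. Since the prices sum to 1,

$$T(\sigma,p)=\sum_i\mathbb E\big[\max_r(v_{ir}-p_r)\big]+1-\sum_i\mathbb E[v_{i\sigma(i)}].$$

We have $\mathsf{envy}_{\mathcal D}\le T\le n\cdot\mathsf{envy}_{\mathcal D}$, so it suffices to minimize $T$. The last sum depends only on $\sigma$ and is maximized by bipartite matching. The first sum depends only on $p$ and is convex.

For a list of profiles, minimizing the first sum is a linear program. For an explicit distribution, compute the means to exponential accuracy and choose $\sigma$ from them. Each individual expected envy can be evaluated as in Lemma 3.6, with $E$ the pairs of one agent. The proof of Lemma 3.8(b) then applies to $T(\sigma,\cdot)$, with $n\Lambda$ in place of $\Lambda$. $\square$

### 4.2 Computational Complexity

The factor $n$ is essentially optimal, even for the simplest noise. The proof, in Appendix A.4, is a reduction from graph coloring.

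**Theorem 4.3.** *For every $\varepsilon>0$, in both the Uniform and the Normal model, it is NP-hard to find an allocation whose expected envy is within a factor $n^{1-\varepsilon}$ of the minimum.*

## 5 The Lexislack Solution under Unknown Noise

So far the distribution was known. The *lexislack* rule sees only the reported profile $v$. It maximizes the smallest of the numbers $\Delta_{ir}$, then the second smallest, and so on. The result is envy-free under $v$ and computable in polynomial time [Peters et al., 2022]. We compare it with prices chosen with full knowledge of the perturbation.

**Theorem 5.1.** *Let $(\sigma,p^{\rm lex})$ be a lexislack allocation for $v$, and let $(\sigma,p)$ be envy-free under $v$. Then for every $\xi\in\mathbb R^{N\times R}$,*

$$\mathsf{envy}_{v+\xi/n}(\sigma,p^{\rm lex})\le\tfrac1n\,\mathsf{envy}_{v+\xi}(\sigma,p).$$

*No envy-free rule has this property with $n$ replaced by a smaller positive number.*

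*Proof.* Relabel the rooms so that $\sigma$ is the identity. View each pair $(i,r)$ with $r\ne i$ as an arc of length $\Delta_{ir}=\Delta_{ir}(\sigma,p^{\rm lex})$.

We claim that every arc $(i,r)$ is a longest arc of some directed cycle. Let $S$ be the set of vertices reachable from $r$ along arcs of length at most $\Delta_{ir}$, and suppose that $i\notin S$. Raise the prices in $S$ slightly. Arcs entering $S$, including $(i,r)$, become longer. Only arcs leaving $S$ become shorter, and these remain longer than the old value of $\Delta_{ir}$. This is a lexicographic improvement, which is a contradiction.

The cycle has at most $n$ arcs, so its length is at most $n\Delta_{ir}$. The length of a cycle does not depend on the prices, and under $p$ all arcs have non-negative length. Hence $\Delta_{ir}(\sigma,p)\le n\Delta_{ir}$, and so

$$\tfrac1n(\xi_{ir}-\xi_{ii})-\Delta_{ir}\le\tfrac1n\big(\xi_{ir}-\xi_{ii}-\Delta_{ir}(\sigma,p)\big).$$

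Taking the maximum over all arcs and zero proves the inequality.

For the lower bound, let $v_{ii}=2$ and $v_{i,i+1}=2-1/n$, with indices modulo $n$, and let all other values be 0. The identity is the only optimal assignment. The arcs $(i,i+1)$ have total length 1, so a given rule leaves one of them with length at most $1/n$. Let $\xi$ raise the corresponding value by 1. The prices that give this arc length 1 and the rest of the cycle length 0 differ from each other by less than 1. They are therefore envy-free under both $v$ and $v+\xi$. But the rule's allocation has envy under $v+\xi/c$ for every $c\in(0,n)$. $\square$

Suppose that $v$ has a unique optimal assignment and that the noise $\xi$ has the same law as $-\xi$, with arbitrary correlations. An allocation that is envy-free under $v+\xi$ with probability $\alpha>1/2$ is envy-free under both $v+\xi$ and $v-\xi$ for some $\xi$, and hence under $v$. By Theorem 5.1, lexislack is then envy-free under $v+\xi/n$ with probability at least $\alpha$.

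## 6 Future Directions

The polynomial in Theorem 3.3 has a high degree, and we do not propose the algorithm for practical use as it stands. Is there a deterministic list whose length is close to linear in $1/\alpha$?

Our algorithms use independence both to construct witnesses and to evaluate the objectives. A defect in one room may affect all agents at once, so a direct algorithm for correlated Gaussian noise would be valuable.

Finally, our reductions exploit the fact that larger reports carry more noise in the Uniform and Normal models. The complexity of both objectives, without the parameter $\alpha$, remains open when every entry has additive Gaussian noise of the same variance.

# A Omitted Proofs

In Appendices A.1, A.2, and A.4, the variables $\xi$, $\xi'$, and $\xi_{ir}$ are independent, and are all uniform on $[-1,1]$ or all standard normal. In both cases the density is symmetric and at most 1.

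## A.1 Simulating Additive Noise

We describe our instances in the *additive form*

$$v_{ir}=\mu_{ir}+(g_i+h_r)\xi_{ir},\qquad\mu_{ir}\in[-M,0],\quad g_i,h_r\ge0.$$

To pass to the Uniform or Normal model, choose $\theta>0$ and use the non-negative reports $w_{ir}=M+\mu_{ir}+(g_i+h_r)/\theta$. The resulting values are

$$v'_{ir}=w_{ir}(1+\theta\xi_{ir})=v_{ir}+(M+g_i/\theta)+h_r/\theta+\theta(M+\mu_{ir})\xi_{ir}.$$

The second term does not affect agent $i$'s comparisons. The third is absorbed by the change of prices $p'_r=p_r+h_r/\theta$. Therefore, for all $\sigma$ and $p$,

$$|\mathsf{slack}_{v'}(\sigma,p')-\mathsf{slack}_v(\sigma,p)|\le2\theta M\max_{i,r}|\xi_{ir}|. \tag{5}$$

We also use the following observation. If $\mathsf{slack}_v(\sigma,p)\ge-\tau$ with $\tau\ge0$, then the welfare of $\sigma$ under $v$ is within $n\tau$ of the optimum. To see this, sum each agent's comparison with her room in an optimal assignment.

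## A.2 Proof of Theorem 3.9

Let $G$ be a graph with $m$ edges and no isolated vertices, where $m$ is large and parallel edges are allowed. Let $\mathrm{cut}(G)$ be the size of its maximum cut. Choose a rational $\rho$ with $1/m^2\le\rho\le\rho_0$, for a small constant $\rho_0$. Put

$$n=3m,\qquad\tau=\rho^2,\qquad S=2n/\rho,\qquad M=3nS.$$

*The instance.* Each edge $e=\{u,w\}$ contributes two *end rooms* $x_{ue},x_{we}$, a *middle room* $c_e$, and three agents $A_e,B_{ue},B_{we}$. The rooms $x_{ue}$ with a given $u$ form the *cluster* of $u$. The mean values are as follows.

- Agent $A_e$ has mean 0 for $x_{ue}$ and $x_{we}$, and $-M$ for all other rooms.
- Agent $B_{ue}$ has mean 0 for $x_{ue}$ and $c_e$. She has mean $-\tau$ for the rest of cluster $u$, mean $-\rho-\tau$ for rooms in other clusters, and $-M$ for the other middle rooms.

Set $g_i=1$ for the $A$-agents and $h_r=1/\rho$ for the middle rooms. All other $g_i$ and $h_r$ are 0. In particular, the $B$-agents' values for end rooms are constant. Call an agent–room pair with mean $-M$ *forbidden*.

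Let $\mathcal D$ be the distribution of $v'$ for $\theta=\tau/(2Mn)$. Let $\mathcal E$ be the event that all $|\xi_{ir}|\le n$. It fails with probability $\beta\le2n^2e^{-n^2/2}\le\rho^216^{-m}$, and on $\mathcal E$ every $v_{ir}$ is within $S$ of its mean. By (5),

$$\Pr[\mathcal E,\ \mathsf{slack}_v(\sigma,p)\ge\tau]\le\mathsf{EFrate}_{\mathcal D}(\sigma,p')\le\Pr[\mathcal E,\ \mathsf{slack}_v(\sigma,p)\ge-\tau]+\beta. \tag{6}$$

Let $\Psi$ be the distribution function of $\xi-\xi'$. Its density is Lipschitz and positive at 0. So $\ln\Psi(y)=-\ln2+\kappa y+O(y^2)$ near 0, for a constant $\kappa>0$. We will show that

$$\ln\mathrm{OPT}=-3m\ln2+\kappa\rho\,\mathrm{cut}(G)\pm O(\rho^2m). \tag{7}$$

*Lower bound.* Take a maximum cut. Give the rooms in cluster $u$ the price $y_u\in\{0,\rho\}$ according to the side of $u$, and give the middle rooms price 0. For each edge $e=\{u,w\}$, named so that $y_u\le y_w$, assign $x_{ue}$ to $A_e$, assign $c_e$ to $B_{ue}$, and assign $x_{we}$ to $B_{we}$. This assignment has mean welfare 0.

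On $\mathcal E$, each agent prefers her room to every forbidden room by more than $\tau$. Agent $B_{we}$ always prefers her room to the other end rooms by at least $\tau$. The remaining comparisons have margin at least $\tau$ if the following events hold for each edge.

- Agent $A_e$ prefers $x_{ue}$ to $x_{we}$ by $\tau$. This has probability $\Psi(y_w-y_u-\tau)$.
- Agent $B_{ue}$ values $c_e$ at $\tau$ or more. This has probability at least $1/2-\rho\tau$.
- Agent $B_{we}$ values $c_e$ at $-\rho-\tau$ or less. This has probability at least $1/2-\rho(\rho+\tau)$.

These events are independent. They all hold with probability at least $8^{-m}\exp(\kappa\rho\,\mathrm{cut}(G)-O(\rho^2m))$, which exceeds $16^{-m}$ when $\rho_0$ is small. Subtracting $\beta$ changes the logarithm by $O(\rho^2)$. With (6), this gives the lower bound in (7).

*Upper bound.* Let $(\sigma,p)$ be any allocation for which $\Pr[\mathcal E,\ \mathsf{slack}_v\ge-\tau]>0$. If $\sigma$ used a forbidden pair, then on $\mathcal E$ its welfare would be at least $M-2nS>n\tau$ below the optimum. So $\sigma$ uses no forbidden pair. Hence, for each edge $e=\{u,w\}$:

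- agent $A_e$ holds one of $x_{ue},x_{we}$, and a $B$-agent holds the other;
- one of $B_{ue},B_{we}$ holds $c_e$, and the other holds an end room.

Let $q_u$ be the lowest price in cluster $u$. Shift the prices so that $\min_uq_u=0$, and put $y_u=\min\{q_u,\rho\}$. Suppose that a $B$-agent holds a room $x$ in cluster $w$. Her comparison with the cheapest room in that cluster gives $p_x\le q_w+2\tau$. Her comparison with the cheapest end room gives $p_x\le\rho+2\tau$. Thus $p_x\le y_w+2\tau$. Every room in cluster $u$ costs at least $y_u$. It follows that $A_e$ has envy at most $\tau$ with probability at most $\Psi(|y_u-y_w|+3\tau)$.

Now consider $B_{ue}$ and $B_{we}$. For both to have envy at most $\tau$, the holder of $c_e$ must value it at $p_{c_e}-\rho-2\tau$ or more, by comparison with the cheapest end room. The other agent has utility at most 0, so she must value it at $p_{c_e}+\tau$ or less. These two probabilities sum to at most $1+\rho(\rho+3\tau)$. Their product is therefore at most $(1+O(\rho^2))/4$.

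Since the agents are independent,

$$\Pr[\mathsf{slack}_v(\sigma,p)\ge-\tau]\le8^{-m}\exp\Big(\kappa\sum_{e=\{u,w\}}|y_u-y_w|+O(\rho^2m)\Big).$$

The sum is the integral over $t\in[0,\rho]$ of the size of the cut $\{u:y_u>t\}$, so it is at most $\rho\,\mathrm{cut}(G)$. With (6), this proves (7).

*Part (a).* Given an allocation within a factor $2^{-cn}$ of $\mathrm{OPT}$, evaluate it by Lemma 3.6. By (7), this determines $\mathrm{cut}(G)$ up to an error $O(c/\rho+\rho)\,m$. We have $\mathrm{cut}(G)\ge m/2$. Choosing first $\rho$ and then $c$ as small constants makes the relative error smaller than any given constant. Estimating $\mathrm{cut}(G)$ within a factor below $17/16$ is NP-hard [Håstad, 2001].

*Part (b).* Take $\rho=c'/m$, with the constant $c'$ so small that the error in (7) is below $\kappa\rho/4$. Then the guarantee of Theorem 3.1 with $\alpha=16^{-m}$ and a suitable $b=O(m)$ determines $\mathrm{cut}(G)$ exactly. The assumed running time is $2^{4cm}\mathrm{poly}(m)$. For small $c$ this contradicts the Exponential Time Hypothesis, by the sparsification lemma [Impagliazzo et al., 2001] and the standard linear-size reduction from 3-SAT to MAX CUT. $\square$

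## A.3 Proof of Proposition 3.10

Take a loopless digraph with $n$ vertices and $m\ge3$ arcs. Let $f$ be the least number of arcs whose removal makes it acyclic, which is NP-hard to compute. The vertices serve as both agents and rooms. Put $v_{xx}=1$. For each arc $(x,y)$ independently, let $v_{xy}$ be $1+1/n$ with probability $1/m$, and 0 otherwise. All other values are 0.

An assignment other than the identity is optimal only if all values along each of its nontrivial cycles are $1+1/n$. This has probability at most $1/m^2\le1/9$.

Under the identity, the arcs with $p_y\ge p_x+1/n$ form an acyclic set, and envy-freeness requires every other arc to have value 0. So $\mathsf{EFrate}_{\mathcal D}\le(1-1/m)^f$. Prices that increase in steps of $1/n$ along an optimal ordering of the vertices attain this bound.

Hence $\mathrm{OPT}=(1-1/m)^f\ge1/4$. Different values of $f$ give values of $\mathrm{OPT}$ at least $1/(4m)$ apart. The probability of envy-freeness of a given allocation is easy to compute here, so accuracy $2^{-b}<1/(8m)$ determines $f$. $\square$

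## A.4 Proof of Theorem 4.3

We may assume that $\varepsilon<1$. Let $G$ be a simple graph with $\nu$ vertices, $m$ edges, and no isolated vertices, where $\nu$ is large. Let $k\le\nu$. Put $L=\nu^{\lceil4/\varepsilon\rceil}$ and $n=m(L+1)\le\nu^2L$. Choose a positive integer $K=O(\log n)$ with

$$n^2\,\mathbb E[(\xi-\xi'-K)_+]\le1/L,$$

where $y_+=\max\{y,0\}$. Put $Q=kK$ and $M=Q+K+n$.

*The instance.* Each edge $e=\{u,w\}$ contributes a path of $L+1$ rooms with ends $x_{ue}$ and $x_{we}$. As before, the rooms $x_{ue}$ with a given $u$ form the cluster of $u$. The edge also contributes $L+1$ agents.

- Agent $A_e$ has mean 0 for $x_{ue}$ and $x_{we}$, and mean $-M$ for all other rooms.
- For each two consecutive rooms of the path there is a *path agent*. She has value 0 for these two rooms and for every room that shares a cluster with one of them. She has value $-Q$ for all other rooms.

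Set $g_i=1$ for the $A$-agents. All other $g_i$ and all $h_r$ are 0. We pass to the Uniform or Normal model with $\theta=1/(2Mn^2L)$. By (5), this changes the expected envy of every allocation by at most $1/L$. We prove two claims about the additive form.

*Claim 1: If $G$ is $k$-colorable, then some allocation has expected envy at most $(Q+1)/L$.*

Price each cluster at $K$ times its color, and interpolate linearly along each path. Give $A_e$ the cheaper end of her path, and assign the remaining rooms to the path agents in order. All prices are within $Q$ of each other, and consecutive prices on a path are within $Q/L$. So a path agent has envy at most $Q/L$. Each comparison made by an $A$-agent has mean margin at least $K$. By the choice of $K$, these comparisons contribute at most $1/L$ in total.

*Claim 2: An allocation with expected envy $\eta<1/24$ yields a proper coloring of $G$ with at most $2Q+1$ colors.*

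By Jensen's inequality, the envy under the mean profile is at most $\eta$. Some assignment has mean welfare 0, so ours has mean welfare at least $-n\eta>-M$. Therefore each $A_e$ holds one of her two end rooms, say $x_{ue}$, and a path agent holds the other, $x_{we}$.

The expectation $\mathbb E[(\xi-\xi'-1)_+]$ equals $1/24$ for uniform noise and is larger for normal noise. Since $A_e$ has expected envy below $1/24$, we get $p_{x_{we}}>p_{x_{ue}}+1$.

Shift the prices so that the cheapest room costs 0, and let $q_u$ be the lowest price in cluster $u$. The path agent who holds $x_{we}$ values all rooms of cluster $w$ equally, and all her values lie in $[-Q,0]$. Hence $p_{x_{we}}\le q_w+\eta$ and $p_{x_{we}}\le Q+\eta$. It follows that

$$q_w-q_u>1-\eta>\tfrac12,\qquad 0\le q_u<q_w<Q+\tfrac12.$$

So $u\mapsto\lfloor2q_u\rfloor$ is a proper coloring with colors in $\{0,\dots,2Q\}$.

*Conclusion.* Suppose that we have an $n^{1-\varepsilon}$-approximation algorithm. Run it for every $k\le\nu$, and keep the best proper coloring obtained by the rounding in Claim 2. When $k$ is the chromatic number, Claim 1 shows that the output has expected envy, in the additive form, at most

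$$n^{1-\varepsilon}\,\frac{Q+2}{L}+\frac1L\le3\nu^3KL^{-\varepsilon}+\frac1L\le\frac{3K}{\nu}+\frac1L<\frac1{24}.$$

Claim 2 then gives a coloring with at most $2kK+1=O(k\log\nu)$ colors. But for some $\delta>0$, approximating the chromatic number within $\nu^\delta$ is NP-hard [Lund and Yannakakis, 1994]. $\square$
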